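# Does Heavier Censoring Increase the Risk of Kernel Estimators? Finite Sample Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk of an estimator built on Kaplan–Meier weights is commonly expected to grow with the distribution function of the censoring time. We examine this at a fixed sample size, for the unbiased version of the Kaplan–Meier estimator in which the last subject at risk is followed until failure. Every convex risk increases with the censoring *hazard*. When only the *distribution functions* are ordered, the variance of the integral of a continuous function is monotone, for all sample sizes and from every time origin, if and only if an explicit inequality with constant 3/2 holds. In every case, the variance under lighter censoring is at most 5/2 times the variance under heavier censoring, and ratios above 1.38 occur. For a positive continuous density with bounded hazard, heavier censoring can strictly reduce the pointwise mean squared error of the gamma kernel density estimator at the usual bandwidths, in large samples. It can also reduce the integrated error at very small bandwidths. These two reversals also hold for the estimator without the extra follow-up.

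*Key words and phrases.* Convex order, gamma kernel, Kaplan–Meier integral, right censoring, stochastic order.

*MSC 2020:* 62N02, 62G07, 60E15.

## 1 Introduction

Censoring removes information, and simulation studies are usually read with this in mind. Bouezmarni, El Ghouch, and Mesfioui (2011) extend the gamma kernel estimator of Chen (2000) to right censored data. In their Section 4, they argue that its mean integrated squared error must increase because the distribution function $G$ of the censoring time increases. This is correct for the leading asymptotic term, which depends on $G$ only through $1/(1-G)$. Is it correct for the risk itself?

Several neighbouring results are available. The asymptotic variance of a Kaplan–Meier integral is monotone in $G$, as is clear from its expression in Akritas (2000). Hollander, Proschan, and Sconing (1987) study how measures of information decrease with censoring, but this does not order the risks of a given estimator. At fixed sample size, Mauro (1985) and Stute (1994) treat the bias, and Stute and Wang (1993) obtain a reverse supermartingale in the sample size. Chen, Hollander, and Langberg (1982) compute exact moments under proportional hazards; see also Wellner (1985). Recent work on gamma kernels, such as Breuil and Kaakaï (2025) and Ouimet (2026), concerns expansions, bandwidth choice and minimax rates. We know of no general comparison of exact risks under two censoring distributions.

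In this paper we give such comparisons, after removing the bias caused by a censored largest observation. The answer depends on what "heavier" means. Adding an independent source of censoring never reduces a convex risk. Moving censoring times earlier can reduce the variance, already with three subjects. Our main result is a sharp criterion that excludes this for all sample sizes at once. We also bound the possible gain by a universal constant, although we do not determine the best one.

Section 2 defines the estimators and Section 3 states the comparison theorems. Section 4 applies them to kernel density estimators. The proofs are in the Appendix.

## 2 Methodology

Let $T_1,\dots,T_n$ and $C_1,\dots,C_n$ be independent samples of survival and censoring times, with distribution functions $F$ and $G$. We write $\bar F=1-F$, and similarly for other distribution functions. We assume throughout that:

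- $F$ has a density $f$ that is positive on $[0,T_F)$, where $T_F\le\infty$ is its right endpoint;
- $G$ is continuous with $G(0)=0$, and $C_i=\infty$ is allowed.

Let $h=f/\bar F$, $X_i=\min(T_i,C_i)$ and $\bar H=\bar F\bar G$. Let $\hat F$ be the Kaplan–Meier estimator, with the remaining mass placed at the largest observation $X_{(n)}$. The estimator of Bouezmarni, El Ghouch, and Mesfioui (2011) is
$$\hat f_b(x)=\int K(x,b)(t)\,d\hat F(t),\qquad K(x,b)(t)=\frac{t^{\rho-1}e^{-t/b}}{b^{\rho}\Gamma(\rho)},$$
where $\rho=x/b$ for $x\ge2b$ and $\rho=1+x^2/(4b^2)$ otherwise.

Censoring everybody at almost the same early time makes $\hat F$ almost deterministic, and badly biased. To exclude this trivial way of reducing the variance, we ignore a censoring time whenever its subject is the only one still at risk. We call the resulting Kaplan–Meier estimator $F^*$ the *completed* estimator. It has the same weights as $\hat F$, but its last atom is at the survival time of the last subject. It satisfies $\mathbb EF^*=F$ for every $G$ (Lemma 1).

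Put $f_b^*(x)=\int K(x,b)\,dF^*$. Within the range of the data, $f_b^*$ and $\hat f_b$ are very close. Indeed $K\le1/b$, and for $x\le\tau\le t$, $b\le\tau/2$ and $r\ge0$,
$$\frac{K(x,b)(t+r)}{K(x,b)(t)}\le q_b(r):=\exp\Big\{-\frac{r-\tau\log(1+r/\tau)}{b}\Big\}. \tag{1}$$
Let IMSE denote the integrated mean squared error over $[0,\tau]$. Only the last atom is moved, so for every $r>0$,
$$\big|\mathrm{IMSE}(\hat f_b)^{1/2}-\mathrm{IMSE}(f_b^*)^{1/2}\big|\le \sqrt\tau\,b^{-1}\big\{H(\tau+r)^{n/2}+q_b(r)\big\}. \tag{2}$$
If $H(\tau+r)<1$ and $b$ is a negative power of $n$, this bound is smaller than every power of $n$.

To treat pointwise and integrated errors together, let $\varphi$ be a continuous map from $[0,T_F)$ to a separable Hilbert space, with $\mathbb E\|\varphi(T)\|^2<\infty$. Define
$$R_n(G)=\mathbb E\Big\|\int\varphi\,dF^*-\int\varphi\,dF\Big\|^2 .$$
The bias of $f_b^*$ does not depend on $G$. Comparing its mean squared errors therefore amounts to comparing $R_n$, with $\varphi(t)=K(x,b)(t)\in\mathbb R$ or $\varphi(t)=K(\cdot,b)(t)\in L^2[0,\tau]$. Finally, put
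$$m(t)=\mathbb E\{\varphi(T)\mid T>t\},\quad v(t)=\|\varphi(t)-m(t)\|^2,\quad V(t)=\mathbb E\{\|\varphi(T)-m(t)\|^2\mid T>t\}.$$

## 3 Finite sample properties

In what follows $G_2$ is always the heavier censoring. We start with ordered hazards.

**Theorem 1.** *Assume that $\bar G_2=\bar G_1\bar G_0$ for a censoring distribution $G_0$. For every $n$, the completed estimators under $G_1$ and $G_2$ can be constructed on one probability space so that*
$$\mathbb E(F_2^*\mid F_1^*)=F_1^*.$$
*Consequently, $\mathbb E\Phi(\int\varphi\,dF_1^*)\le\mathbb E\Phi(\int\varphi\,dF_2^*)$ for every continuous convex $\Phi\ge0$.*

The next theorem is our main result. It assumes only that the distribution functions are ordered.

**Theorem 2.** *Consider the inequality*
$$V(t)\le\tfrac32\,v(t). \tag{3}$$

*(i) Suppose that (3) holds on $[t_0,T_F)$ for some $t_0\ge0$. Then $R_n(G_1)\le R_n(G_2)$ for every $n$ and all $G_1\le G_2$ that agree on $[0,t_0]$.*

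*(ii) Suppose that (3) fails at $t$. Then, for survival times drawn from $F$ conditioned on $T>t$, there are $G_1\le G_2$ with $R_3(G_2)<R_3(G_1)$.*

Conditioning on $T>t$ does not change $v$ and $V$ after $t$. Hence the variance is monotone in $G$, for all $n$ and all these conditional laws, if and only if (3) holds everywhere. Three subjects are the worst case.

For the mean, $\varphi(t)=t$, condition (3) bounds the squared coefficient of variation of the residual life by 3/2. If $\bar F(t)=(1+t)^{-a}$ with $a>2$, then $V/v=a/(a-2)$ at every $t$. For this law, the variance of the completed Kaplan–Meier mean is monotone in $G$ for all $n$ exactly when $a\ge6$.

When (3) fails, the gain from heavier censoring is still limited. Define
$$e_n(t)=n\Big\{\bar G(t)+\int_0^tH^{n-1}\,dG\Big\}.$$

**Theorem 3.** *For every $n$ and $G$,*
$$\int\frac{v}{e_n}\,dF\le R_n(G)\le\frac52\int\frac{v}{e_n}\,dF. \tag{4}$$
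*Moreover, $G_1\le G_2$ implies $R_n(G_1)\le\frac52R_n(G_2)$. In this last inequality $5/2$ cannot be replaced by $1.38$, even for exponential survival times and $\varphi=K(x,b)$.*

## 4 Application to kernel estimators

In the two simulation models of Bouezmarni, El Ghouch, and Mesfioui (2011), the censoring laws are uniform on $[0,c]$, or Weibull with a common shape. Both families have ordered hazards. By Theorem 1, in these models the IMSE of $f_b^*$ is nondecreasing in the degree of censoring, for every $n$ and $b$. The same holds for $\hat f_b$ up to the error (2).

With only $G_1\le G_2$, the kernel matters. Consider first a fixed symmetric, unimodal, square integrable kernel, with the error integrated over $\mathbb R$. The convolution of the kernel with itself is symmetric and unimodal, so $\|\varphi(s)-\varphi(t)\|^2=d(|s-t|)$ with $d$ nondecreasing.

Suppose that $h$ is nondecreasing, and let $T,T'$ be independent and conditioned to exceed $t$. Given $\min(T,T')=s$, the gap $|T-T'|$ is a residual life at age $s$, so it is stochastically smaller than $T-t$. Hence
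$$2V(t)=\mathbb E\,d(|T-T'|)\le\mathbb E\,d(T-t)=V(t)+v(t).$$
Thus (3) holds, and the integrated risk of the completed classical estimator is monotone in $G$ for every sample size and bandwidth.

The gamma kernel behaves differently, because $K(x,b)(0)=0$ for all $x>0$.

**Proposition 1.** *Assume that $f$ is continuous and positive on $[0,\infty)$ and that $h$ is bounded. There are constants $A,b_0,c>0$, depending on $F$ and $\tau$, with the following properties.*

*(i) Let $b\le b_0$, and let $G_1\le G_2$ agree on $[0,Ab]$. For every $n$, the IMSE of $f_b^*$ is at least as large under $G_2$ as under $G_1$.*

*(ii) Let $n\ge3$ and $b\le c/n^2$. There are $G_1\le G_2$ for which the IMSE of $f^*_b$ is strictly smaller under $G_2$. The same is true for $\hat f_b$.*

The bandwidths in (ii) are too small for consistency. At a fixed point, however, the reversal also occurs at the usual bandwidths.

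**Proposition 2.** *Under the conditions of Proposition 1, fix $x>0$.*

*(i) If $(n+2)\bar F(x)\ge4$, then for every $b>0$ there are $G_1\le G_2$ for which the mean squared error of $f_b^*(x)$ is strictly smaller under $G_2$.*

*(ii) The same is true for $\hat f_b(x)$, for all sufficiently large $n$ and all $b\in[1/n,x/2]$.*

The censoring laws constructed for these reversals depend on $n$ and $b$ and have mass at infinity. By bounded convergence, that mass can be moved to a distant finite interval. We make no claim about the hazard estimator $\hat f_b/(1-\hat F)$, which is not linear in $\hat F$.

## Appendix

We begin with two reductions, which are not needed for Theorem 1.

First, the weight that $F^*$ gives to each $T_i$ depends only on the relative order of the $2n$ times. After the time change $-\log\bar F$, we may therefore take $F$ standard exponential.

Second, call $G$ *smooth* if $L=-\log\bar G$ is smooth and bounded. For a general $G$, extend $L$ by zero to the negative axis and convolve $\min(L,k)$ with a smooth density supported on $[0,1/k]$. This gives smooth laws $G^{(k)}\to G$. It preserves both the order between two laws and their agreement on an initial interval. Under the quantile coupling of the censoring times, $F^*$ is almost surely the same for $G^{(k)}$ and $G$ once $k$ is large. Since $\|\int\varphi\,dF^*\|\le\max_i\|\varphi(T_i)\|$, we get $R_n(G^{(k)})\to R_n(G)$.

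In the three lemmas, $F$ is standard exponential and $G$ is smooth, with hazard $\lambda=L'$. Let $S=1-F^*$, let $Y(t)$ be the number at risk just after $t$ in the completed scheme, and put $0/0=0$.

Define $\iota\in\mathbb R^n$ by $\iota_j=1/j$. Define $n\times n$ matrices $\mathcal D,\mathcal C$, with zero first rows, by
$$(\mathcal Du)_j=\frac{(j-1)^2}{j}u_{j-1}-(j-1)u_j,\qquad(\mathcal Cu)_j=j(u_{j-1}-u_j),\qquad j\ge2 .$$
For $s\le t$, let $P(s,t)$ solve $\partial_tP=P\{\mathcal D+\lambda(t)\mathcal C\}$ with $P(s,s)=I$, and put $\omega(s,t)=P(s,t)\iota$. The entries of $P$ are nonnegative, and $\mathcal D\iota=0$.

The first lemma uses the martingale method of Gill (1980). Its case $n=1$ is the variance identity of Efron and Johnstone (1990).

**Lemma 1.** *We have $\mathbb EF^*=F$, $\omega_n(0,t)=e^t\,\mathbb E\{S(t)^2/Y(t)\}$, and*
$$R_n(G)=\int_0^\infty v(t)\,\omega_n(0,t)e^{-t}dt,\qquad V(s)=\int_s^\infty v(t)e^{-(t-s)}dt .$$

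**Proof of Lemma 1.** When $Y=j$, deaths occur at rate $j$ and multiply $S$ by $(j-1)/j$. If $j\ge2$, censorings occur at rate $j\lambda$ and leave $S$ unchanged. The Kolmogorov equations give
$$P(0,t)_{nj}=e^t\,\mathbb E\{S(t)^2;\,Y(t)=j\},$$
and hence the formula for $\omega_n$.

In the completed scheme $S=0$ whenever $Y=0$. Therefore $e^tS(t)$ is a martingale. It follows that $\mathbb EF^*=F$ and $\omega_n\le1$.

Since $m'=m-\varphi$, the process $M(t)=\int_{[0,t]}\varphi\,dF^*+S(t)m(t)$ satisfies
$$dM=(\varphi-m)\frac{S(t-)}{Y(t-)}\{dN-Y(t-)\,dt\},$$
where $N$ counts the observed deaths. It starts at $\int\varphi\,dF$ and ends at $\int\varphi\,dF^*$. The martingale isometry gives $R_n$. Taking $n=1$ and starting at $s$ gives $V(s)$. ∎

The effect of exchanging a death and a censoring is described by $\mathcal Q=\mathcal{DC}-\mathcal{CD}$. Direct multiplication gives $(\mathcal Qu)_1=0$, $(\mathcal Qu)_2=-u_1$ and, for $j\ge2$,
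$$(\mathcal Qu)_{j+1}=\frac{Z_j(u)}{j},\qquad Z_j(u)=\frac{2j^2-1}{j+1}(u_{j-1}-u_j)-u_j. \tag{5}$$
Also $(\mathcal C\iota)_{j+1}=1/j$ for $j\ge1$, and $Z_j(\iota)=j/(j^2-1)$.

**Lemma 2.** *(a) Let $G_1,G_2$ be smooth, with cumulative hazards $L_1$ and $L_1+\Delta$. Along the path $L_1+\alpha\Delta$, $0\le\alpha\le1$,*
$$\frac{dR_n}{d\alpha}=\int_0^\infty\Delta(s)e^{-s}\Big[P(0,s)\Big\{v(s)\,\mathcal C\iota-\int_s^\infty v(t)e^{-(t-s)}\mathcal Q\,\omega(s,t)\,dt\Big\}\Big]_n ds. \tag{6}$$

*(b) Let $U$ be a smooth distribution function with compact support in $(0,\infty)$. As $\varepsilon\to0$,*
$$R_n(\varepsilon U)=R_n(0)+\varepsilon\int\Psi\,dU+o(\varepsilon),\qquad\Psi(s)=\int_s^\infty J_n\,dF,$$
*where, with $k\sim\mathrm{Bin}(n-1,\bar F(s))$,*
$$nJ_n(s)=v(s)\,\mathbb E\Big(\frac{k+1}{k};k\ge1\Big)-V(s)\Big\{\mathbb E\Big(\frac1{k-1};k\ge2\Big)-2\,\mathbb P(k=1)\Big\}. \tag{7}$$

**Proof of Lemma 2.** By variation of constants,
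$$\partial_\alpha\omega(0,t)=\int_0^tP(0,s)\,\mathcal C\,P(s,t)\iota\;\Delta'(s)\,ds.$$
This is bounded uniformly in $t$ and $\alpha$, because $\Delta$ has bounded variation. Now $\partial_s\{P(0,s)\mathcal CP(s,t)\}=P(0,s)\mathcal QP(s,t)$ and $\Delta(0)=0$. Integration by parts gives
$$\partial_\alpha\omega(0,t)=\Delta(t)P(0,t)\,\mathcal C\iota-\int_0^t\Delta(s)P(0,s)\,\mathcal Q\,\omega(s,t)\,ds .$$

Insert this in Lemma 1 and exchange the integrals to obtain (6). To justify the exchange, let $u=(0,1,\dots,1)$. Then $(\mathcal D+\lambda\mathcal C)u\le-u/2$, so $\sum_{j\ge2}P(0,s)_{nj}\le e^{-s/2}$. The first rows of $\mathcal C$ and $\mathcal Q$ vanish.

For (b), take $L_1=0$ and $\Delta=-\log(1-\varepsilon U)$. As $\varepsilon\to0$, we have $\omega(s,t)\to\iota$ and $P(0,s)_{nj}\to(j/n)\mathbb P(k=j-1)$. Dominated convergence and (5) give (7). ∎

The next lemma is the main step. Its constant is attained at $j=2$ without censoring.

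**Lemma 3.** *For all $s\le t$ and $2\le j\le n$, we have $Z_j(\omega(s,t))\le2/3$.*

**Proof of Lemma 3.** As a function of $\theta=t-s$, the vector $\omega$ solves
$$\dot u=(\mathcal D+\lambda\mathcal C)u \tag{8}$$
with $u(0)=\iota$, for a continuous function $\lambda\ge0$. The off-diagonal coefficients are nonnegative, $(\mathcal D+\lambda\mathcal C)\iota\ge0$, and $(\mathcal D+\lambda\mathcal C)\mathbf 1\le0$. Hence (8) preserves the conditions
$$u_1=1,\qquad 1/j\le u_j<1\quad(j\ge2). \tag{9}$$
In particular, $Z_2(\omega)=(7-10\omega_2)/3\le2/3$. For $j\ge3$ we compare $\omega$ with an explicit family.

*Step 1: the family.* Put
$$\beta_j(x)=\mathbb P\{\mathrm{Bin}(j,x)\le1\}=(1-x)^{j-1}\{1+(j-1)x\},\qquad\chi_j(g)=\int_0^12z\,\beta_j(zg)\,dz .$$
Then $\chi_1=1$, and $\chi_j(1)=6/\{(j+1)(j+2)\}\le1/j$ for $j\ge1$. From $\mathcal C\beta=-x\beta'$ we get
$$(\mathcal C\chi)_j=-g\chi_j'=2(\chi_j-\beta_j)>0,\qquad j\ge2,\ 0<g\le1. \tag{10}$$

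Write $a_j=1-1/j$. Since $(\mathcal D\chi)_j=a_j^2(\mathcal C\chi)_j-a_j\chi_j$, we have for $g<1$
$$r_j(g):=\frac{(\mathcal D\chi)_j}{(\mathcal C\chi)_j}=a_j^2-\frac{a_j}2-\frac{a_j}{2(\chi_j/\beta_j-1)} .$$
We claim that $r_j(g)$ is nondecreasing in $j\ge2$. This is clear for $a_j^2-a_j/2$. For the last term, write $\chi_j/\beta_j-1=\int_0^12z(e^{\ell_j}-1)\,dz$, where $\ell_j=\log\{\beta_j(zg)/\beta_j(g)\}$. Then
$$\frac{\ell_j}{a_j}=\int_{zg}^g\frac{j^2x\,dx}{(1-x)\{1+(j-1)x\}}$$
increases with $j$, and so does $\ell_j$. As $(e^\ell-1)/\ell$ is increasing, $(e^{\ell_j}-1)/a_j$ increases with $j$. This proves the claim. It extends to $g=1$ by continuity, since $r_j$ is a rational function with no pole in $(0,1]$.

*Step 2: the comparison.* For $u$ satisfying (9), define $g_j\in(0,1]$ by $u_j=\chi_j(g_j)$, $j\ge2$. We show by induction on $j$ that (8) preserves
$$g_2\ge g_3\ge\dots\ge g_n. \tag{11}$$
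By (10),
$$\frac{d\log g_j}{d\theta}=-\frac{\{(\mathcal D+\lambda\mathcal C)u\}_j}{(\mathcal C\chi)_j(g_j)} .$$

Suppose that $u_{j-1}\le\chi_{j-1}(g_j)$ at all times. This is automatic for $j=2$, and for $j>2$ it is the induction hypothesis $g_{j-1}\ge g_j$. It gives
$$\frac{d\log g_j}{d\theta}\ge-r_j(g_j)-\lambda.$$
Whenever $g_{j+1}\ge g_j$, we have $u_j\ge\chi_j(g_{j+1})$, and so by Step 1
$$\frac{d\log g_{j+1}}{d\theta}\le-r_{j+1}(g_{j+1})-\lambda\le-r_j(g_{j+1})-\lambda .$$
The function $r_j$ is locally Lipschitz. Thus on a compact time interval, $y=\log(g_{j+1}/g_j)$ satisfies $\dot y\le\text{const}\cdot y$ wherever $y\ge0$. By Gronwall's inequality, $y$ cannot become positive. This completes the induction.

It remains to check (11) for the initial value $\iota$. For small $g$, the vector $\chi(g)$ satisfies (9) and (11). Hence so does $e^{\theta\mathcal D}\chi(g)$, by the case $\lambda=0$. This vector tends to $\iota$ as $\theta\to\infty$, because $\mathcal D$ has eigenvalues $0,-1,\dots,1-n$ and its kernel is spanned by $\iota$.

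So $\omega$ satisfies (11). For $j\ge3$ and $g=g_{j-1}$, we have $\omega_{j-1}=\chi_{j-1}(g)$ and $\omega_j\ge\chi_j(g)$. Therefore $Z_j(\omega)\le Z_j(\chi(g))$.

*Step 3: the bound for the family.* By continuity we may assume $g<1$. Put $\kappa_j=3-2/j-2/(j+1)$. By (5) and (10),
$$Z_j(\chi)=\kappa_j\chi_j-(\kappa_j+1)\beta_j.$$
Let $p_i=\mathbb P\{\mathrm{Bin}(j,g)=i\}$. Binomial thinning gives $\chi_j(g)=p_0+\sum_{i\ge1}p_i\chi_i(1)$. Hence
$$\frac23-Z_j(\chi)=\frac53(p_0+p_1)+\sum_{i\ge2}\Big\{\frac23-\frac{6\kappa_j}{(i+1)(i+2)}\Big\}p_i. \tag{12}$$
All coefficients with $i\ge4$ are positive, since $\kappa_j<3$.

With $y=p_3/p_2$, we have $p_i/p_2=c_iy^{i-2}$, where $c_2=c_3=1$ and
$$c_0=\frac{2(j-2)^2}{9j(j-1)},\qquad c_1=\frac{2(j-2)}{3(j-1)},\qquad c_i=\prod_{l=3}^{i-1}\frac{3(j-l)_+}{(l+1)(j-2)}\quad(i\ge4).$$
Both $c_i$ and $\kappa_j$ are nondecreasing in $j$. In each range below, take $c_i$ at the smallest $j$ and $\kappa_j$ at its supremum, and discard some positive terms. This bounds (12), divided by $p_2$, from below by the convex function $\Pi$ in the table.

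| $j$ | $\Pi(y)$ | $y_0$ |
|---|---|---|
| $3$ | $0.55/y-0.25+0.11y$ | $2.5$ |
| $4,5$ | $0.74/y-0.47-0.02y+0.08y^2$ | $1.8$ |
| $6$ to $9$ | $0.88/y-0.63-0.11y+0.08y^2+0.05y^3$ | $1.5$ |
| $\ge10$ | $0.263/y^2+0.987/y-0.834-0.234y+0.043y^2+0.070y^3+0.031y^4$ | $1.43$ |

In every row, the tangent at $y_0$ has slope above $0.01$ and intercept above $0.02$. Hence $\Pi>0$ on $(0,\infty)$. ∎

**Proof of Theorem 1.** The argument uses exchangeability, as does the reverse supermartingale of Stute and Wang (1993). Run the completed scheme with censoring times $C_i\sim G_1$, and let $\mathcal R$ be its risk set. Let $E_i\sim G_0$ be independent of everything else.

We construct a set $\mathcal R'\subset\mathcal R$ carrying a mass $S'$. Initially it contains all subjects and $S'=1$. It evolves as follows.

- When a member of $\mathcal R'$ dies, mass $S'/|\mathcal R'|$ is placed at that time and deducted from $S'$, and the member is removed.
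- While $|\mathcal R'|\ge2$, member $i$ is removed at time $\min(C_i,E_i)$.
- If the only member of $\mathcal R'$ is censored out of $\mathcal R$, it is replaced by a randomly chosen remaining member of $\mathcal R$. Such a member exists by the completion rule.

Let $F_2^*$ be the resulting measure. Up to the first time $\sigma$ at which $|\mathcal R'|=1$, this is the scheme with censoring law $G_2$. After $\sigma$, we track one living subject, chosen predictably, so the tracked death has hazard $h$. Given the past, it therefore has the law of $T$ given $T>\sigma$. Thus $F_2^*$ has the law of the completed estimator under $G_2$.

Now condition on the ordered exit times from $\mathcal R$ and their types, which determine $F_1^*$. At each exit, the departing subject is uniform on $\mathcal R$, given the construction so far. At a death with $|\mathcal R|=j$ and $|\mathcal R'|=j'\ge1$, the expected mass placed is
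$$\frac{j'}{j}\cdot\frac{S'}{j'}=\frac{S'}{j}.$$
If $j'=0$ then $S'=0$, and the expected mass is again $S'/j$. So the conditional mean of $S'$ obeys the product-limit recursion that defines $1-F_1^*$. The last assertion follows from Jensen's inequality. ∎

**Proof of Theorem 2.** (i) By the reductions, we may use (6), with $\Delta\ge0$ and with (3) valid wherever $\Delta>0$. Consider the vector in braces. Its first coordinate is zero and its second is $v(s)+V(s)$. By (5) and Lemmas 1 and 3, its coordinate $j+1\ge3$ is at least
$$\frac1j\Big\{v(s)-\frac23V(s)\Big\}.$$
Since $P(0,s)$ has nonnegative entries, $dR_n/d\alpha\ge0$.

(ii) Take $t$ as the time origin. For $n\ge3$, (7) gives
$$nJ_n(0)=\frac{n}{n-1}v(0)-\frac{V(0)}{n-2}. \tag{13}$$
This is negative for $n=3$. By continuity, $\Psi$ is strictly increasing near zero. Choose $U_1$ and $U_2$ supported there, with the support of $U_2$ to the left of that of $U_1$. Then $G_i=\varepsilon U_i$ satisfy $G_1\le G_2$, and Lemma 2(b) gives $R_3(G_2)<R_3(G_1)$ for small $\varepsilon$. ∎

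**Proof of Theorem 3.** First let $F$ be exponential and $G$ smooth. Change measure by the martingale $e^tS(t)$, and write $\mathbb E^*$ for the new expectation. Put $k=Y-1$ and $w=S/Y$. Under the new measure, $k$ decreases by one in two ways:

- at rate $k$, with $w$ unchanged;
- if $k\ge1$, at rate $(k+1)\lambda$, with $w$ multiplied by $(k+1)/k$.

We have $\mathbb E^*w(t)=\omega_n(0,t)$ and $\mathbb E^*\{1/w(t)\}=\mathbb EY(t)/\bar F(t)$. The completed risk set exceeds the ordinary one exactly when the last subject was censored before $t$ and is still alive. Thus
$$\mathbb EY(t)=n\bar H(t)+n\bar F(t)\int_0^tH^{n-1}dG=\bar F(t)e_n(t).$$
Jensen's inequality now gives $\omega_n(0,t)e_n(t)\ge1$.

For the upper bound, let $(l,w')$ be an independent copy of $(k,w)$, so that $\omega_ne_n=\mathbb E^*(w/w')$. Define
$$W(k,l)=1+\frac{k}{l+1}+\frac{k}{k+2}\cdot\frac{l}{k+l+2}.$$
We check that $(w/w')W(k,l)$ is a supermartingale.

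Under deaths, $k/(l+1)$ has drift $0$ if $l\ge1$ and drift $-k$ if $l=0$. The ratio $l/(k+l+2)$ has drift $-2l/\{(k+l+1)(k+l+2)\}$. The factor $k/(k+2)$ can only decrease.

Under censorings with $k,l\ge1$, the drift is $\lambda w/w'$ times
$$\frac{(k+1)^2}{k}W(k-1,l)+l\,W(k,l-1)-(k+l+2)W(k,l).$$
Taking the three terms of $W$ in turn, this equals
$$\frac1k-\frac{k+1}{k(l+1)}-\frac{l}{k(k+l+1)}=\frac{k+1}{k}\Big(\frac1{k+l+1}-\frac1{l+1}\Big)\le0 .$$
If $l=0$, then $W=k+1$ and the censoring drift is zero. If $k=0$, then $W=1$ and $w/w'$ can only decrease.

Since $W\ge1$, we obtain $\omega_ne_n\le W(n-1,n-1)<5/2$. With Lemma 1, this proves (4) for smooth $G$.

The substitution $u=G(s)$ gives
$$e_n(t)=n\int_0^1\big[1-(1-u)\,\bar F(G^{-1}(u))\,I\{G^{-1}(u)\le t\}\big]^{n-1}du\ \ge1 .$$
Hence (4) passes to the limit along $G^{(k)}$, by dominated convergence. The same formula shows that $e_n$ decreases when $G$ increases. So (4) implies $R_n(G_1)\le\frac52R_n(G_2)$.

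For the last assertion, let $F$ be exponential, put $g=\sqrt{3/n}$, and choose $x$ with $\bar F(x)=g$. Let both censoring laws be smooth, with mass $g$ at infinity. Let the remaining mass concentrate just before $x$ for $G_1$, and just after zero for $G_2$. In the limit, the respective values of $\omega_n(0,x)$ are
$$\frac1g\,\mathbb E\frac{(B/n)^2}{\max\{1,\mathrm{Bin}(B,g)\}}\qquad\text{and}\qquad\mathbb E\frac1{\max\{1,\mathrm{Bin}(n,g)\}},$$
where $B\sim\mathrm{Bin}(n,g)$.

As $n\to\infty$, $B/(ng)\to1$ in $L^2$, and $\mathrm{Bin}(B,g)$ tends in law to a Poisson variable with mean 3. The second value is equivalent to $1/(ng)$. The ratio of the two values therefore tends to
$$3e^{-3}\Big(1+\sum_{i\ge1}\frac{3^i}{i\cdot i!}\Big)=1.382\ldots$$

Fix $n$, $G_1$ and $G_2$ for which the ratio exceeds $1.38$, and take $\varphi=K(x,b)$. As $b\to0$, $m$ stays bounded, while $\int\varphi^2dF$ diverges and concentrates at $x$. Thus the measure $v\,dF$, normalized, tends to the point mass at $x$. By Lemma 1, $R_n(G_1)/R_n(G_2)>1.38$ for small $b$. ∎

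We now return to the original time scale, and write $\bar h=\sup h$.

**Proof of Proposition 1.** Take $\varphi(t)=K(\cdot,b)(t)\in L^2[0,\tau]$ and put $u=t/b$. The function $\rho\mapsto u^{\rho-1}e^{-u}/\Gamma(\rho)$ is log-concave and at most one for $\rho\ge1$, and its values at the positive integers sum to one. Hence $\int K(x,b)(t)\,dx\le4$. Also $m(t)\le\bar h$ pointwise in $x$. Therefore
$$\|m(t)\|^2\le4\bar h. \tag{14}$$

Set $\rho=u+z\sqrt u$. By Stirling's formula and log-concavity, $\sqrt u$ times the above function converges in $L^2(dz)$ to the standard normal density $\phi$ as $u\to\infty$. The range $x<2b$ contributes an exponentially small amount. So
$$\|\varphi(t)\|^2=(bt)^{-1/2}\Big\{\int_{-\infty}^{(\tau-t)/\sqrt{bt}}\phi^2(z)\,dz+o(1)\Big\}, \tag{15}$$
uniformly as $t/b\to\infty$.

(i) The leading term of (15) decreases in $t$, and the integral in it is at least $1/(4\sqrt\pi)$ for $t\le\tau$. For $A$ large and $Ab\le t\le\tau$, it follows that
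$$V(t)\le\sup_{s\ge t}\|\varphi(s)\|^2\le\tfrac54\|\varphi(t)\|^2.$$
By (14) and (15), $v(t)/\|\varphi(t)\|^2\to1$ uniformly on this range as $b\to0$.

For $t>\tau$, put $\eta_b=\bar h\int_0^\infty q_b(r)\,dr$, which tends to zero with $b$. By (1),
$$V(t)\le\eta_b\|\varphi(t)\|^2,\qquad \|m(t)\|\le\eta_b\|\varphi(t)\|.$$
Thus (3) holds on $[Ab,\infty)$ for small $b$, and Theorem 2(i) applies.

(ii) By dominated convergence, $\varphi$ is continuous at zero with $\varphi(0)=0$. Hence $v(0)\le4\bar h$. On the other hand, (15) gives $V(0)+v(0)=\mathbb E\|\varphi(T)\|^2\ge c'b^{-1/2}$ for small $b$. If $b\le c/n^2$ with $c$ small, then $V(0)>(n-1)v(0)$, and so $J_n(0)<0$ by (13). The argument for Theorem 2(ii) proves the assertion for $f_b^*$.

For $\hat f_b$, let $\mathcal L(t_1,\dots,t_n)=\|n^{-1}\sum_i\varphi(t_i)-f\|^2$, which is bounded. Under $G=\varepsilon U$, two or more censoring times are finite with probability $O(\varepsilon^2)$. If only one is finite, the two estimators differ only when that subject is censored after all the others have died. The expansion of Lemma 2(b) therefore holds for the risk of $\hat f_b$ with $\Psi+\Xi$ in place of $\Psi$, where
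$$\Xi(s)=n\int_{[0,s]^{n-1}}\int_s^\infty\{\mathcal L(t_1,\dots,t_{n-1},s)-\mathcal L(t_1,\dots,t_n)\}\,dF(t_n)\prod_{i<n}dF(t_i). \tag{16}$$

As $s\to0$, we have $\Xi(s)=O(s^{n-1})=o(s)$, while $\Psi(s)-\Psi(0)\sim|J_n(0)|f(0)s$. It suffices to support $U_2$ in $(0,\eta)$ and $U_1$ in $(2\eta,3\eta)$, taking first $\eta$ and then $\varepsilon$ small. ∎

**Proof of Proposition 2.** (i) Take $\varphi=K(x,b)$. We have $\varphi(0)=0<m(0)$, whereas $\varphi>m$ at the mode $(\rho-1)b<x$. So there is $t_*\in(0,x)$ with $v(t_*)=0<V(t_*)$.

The assumption implies $n\ge3$ and $(n-2)\bar F(t_*)>4F(t_*)$. The latter says that $\mathbb P(k=2)>2\mathbb P(k=1)$ in (7). Hence $J_n(t_*)<0$, and $\Psi$ is strictly increasing near $t_*$. We conclude as for Theorem 2(ii).

(ii) We first bound $V(t_*)$ from below, uniformly in $b\le x/2$. We have
$$m(t_*)\ge\int_x^{2x}\varphi\,dF\ge c_1>0.$$
By (1) with $\tau=x$, there is $x_1>x$, not depending on $b$, such that $\varphi\le c_1/2$ on $[x_1,\infty)$. So $V(t_*)\ge\bar F(x_1)c_1^2/4$.

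In (7), $\mathbb P(k\le1)$ is exponentially small in $n$, because $\bar F(t_*)\ge\bar F(x)$. Also $\mathbb E\{1/(k-1);k\ge2\}\ge\mathbb P(k\ge2)/n$. Therefore, for large $n$,
$$\Psi'(t_*)=-f(t_*)J_n(t_*)\ge c_2n^{-2}.$$

Now use (16) with the pointwise loss. Since $|\varphi|\le b^{-1}$ and $|\varphi'|\le b^{-2}$, differentiation gives
$$|\Xi'(s)|\le c_3n^2b^{-3}F(x)^{n-2},\qquad s\le x.$$
This is $o(n^{-2})$ uniformly in $b\ge1/n$. Hence $\Psi+\Xi$ is strictly increasing near $t_*$, and the same choice of $U_1$ and $U_2$ applies. ∎

## References

AKRITAS, M. G. (2000): "The Central Limit Theorem under Censoring," *Bernoulli*, 6, 1109–1120.

BOUEZMARNI, T., A. EL GHOUCH, AND M. MESFIOUI (2011): "Gamma Kernel Estimators for Density and Hazard Rate of Right Censored Data," manuscript dated March 28, 2011.

BREUIL, L., AND S. KAAKAÏ (2025): "Nonparametric Hazard Rate Estimation with Associated Kernels and Minimax Bandwidth Choice," arXiv:2509.24535.

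CHEN, S. X. (2000): "Probability Density Function Estimation Using Gamma Kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

CHEN, Y. Y., M. HOLLANDER, AND N. A. LANGBERG (1982): "Small-Sample Results for the Kaplan–Meier Estimator," *Journal of the American Statistical Association*, 77, 141–144.

EFRON, B., AND I. M. JOHNSTONE (1990): "Fisher's Information in Terms of the Hazard Rate," *Annals of Statistics*, 18, 38–62.

GILL, R. D. (1980): *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam.

HOLLANDER, M., F. PROSCHAN, AND J. SCONING (1987): "Measuring Information in Right-Censored Models," *Naval Research Logistics*, 34, 669–681.

MAURO, D. (1985): "A Combinatoric Approach to the Kaplan–Meier Estimator," *Annals of Statistics*, 13, 142–149.

OUIMET, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target," arXiv:2602.10103.

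STUTE, W. (1994): "The Bias of Kaplan–Meier Integrals," *Scandinavian Journal of Statistics*, 21, 475–484.

STUTE, W., AND J.-L. WANG (1993): "The Strong Law under Random Censorship," *Annals of Statistics*, 21, 1591–1607.

WELLNER, J. A. (1985): "A Heavy Censoring Limit Theorem for the Product Limit Estimator," *Annals of Statistics*, 13, 150–162.
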